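# The Resolution of Standardized Mutual Information: When an Informative Clustering Loses to a Random One

Claude

*Autonomous unpublished manuscript*

## Abstract

The standardized mutual information (SMI) was designed to treat random clusterings evenly. We ask whether it prefers an informative clustering to a random one. We fix a reference clustering of $N$ records into $r\ge2$ clusters, none a singleton, and let a candidate assign one of $c$ labels independently to each record, with probabilities that depend on its reference cluster. We prove that mutual information minus its chance baseline has nonnegative expectation for all candidates if and only if the reference clusters have equal sizes. For sizes within a constant factor of each other, $c\ge4$ and $m=\min\{N,rc\}\to\infty$, we determine the order of the total variation distance from independence above which SMI detects every candidate. Its square is $(rc/N)(\eta^2+m^{-1/2})$, where $\eta$ is the coefficient of variation of the sizes. When the first term dominates, some candidates at that order of distance (capped at a constant) have SMI tending to $-\infty$ and lose to their own random shuffle. Finally, we give a closed-form standardized measure that, for $c\le N$, detects every candidate whose squared distance is of larger order than $\sqrt{rc}/N$. For comparable sizes this order is optimal.

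## 1. Introduction

External validation scores each candidate clustering against a reference and keeps the best one. The mutual information (MI) is a common score, but it is inflated by chance. Vinh et al. (2009) subtracted its expected value under random permutation of the records, obtaining the adjusted mutual information (AMI). Romano et al. (2014) divided the difference by the standard deviation:

$$\mathrm{SMI}=\frac{\mathrm{MI}-E_0[\mathrm{MI}]}{\sqrt{\mathrm{Var}_0(\mathrm{MI})}}.$$

They showed experimentally that this reduces selection bias, and recommended SMI for sparse tables, with $N/(rc)<5$.

The candidates in their selection experiments are all random. In practice one hopes that some candidate is related to the reference. How strong must the relation be before SMI selects that candidate?

A small example shows that the answer is not obvious. Let the reference have clusters of sizes 2 and 3. The candidate starts with all five records together and moves each record of the larger cluster to a new cluster with probability $0.1$. The new cluster is always pure, so the candidate is informative. Nevertheless, Table 1 gives $E[\mathrm{SMI}]\approx-0.18$, whereas a random candidate has expected score 0.

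| Records moved | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Probability | 0.729 | 0.243 | 0.027 | 0.001 |
| $N(\mathrm{MI}-E_0[\mathrm{MI}])$, in nats | 0 | −0.209 | 0.641 | 2.550 |
| SMI | 0 | −0.816 | 0.609 | 2.424 |

*Table 1. An informative candidate that scores below chance on average. SMI is set to 0 when the variance vanishes.*

We show that this effect persists in large tables, where it can outweigh the noise. In the model of Section 2.2, our contributions are the following:

i) We characterize the references for which the adjustment is never negative on average (Theorem 1).

ii) For reference clusters of comparable size, we find the worst-case order of dependence that SMI needs. We also show that unequal sizes can make it rank an informative candidate last (Theorem 2).

iii) We give a standardized measure that is positive on average for every informative candidate. For $c\le N$ and comparable sizes, it needs the smallest possible order of dependence (Theorems 3 and 4).

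## 2. Background and Related Work

We first review what is known about bias and power, and then describe the model.

### 2.1. Bias and Power of Partition Comparison Measures

Later work on adjustment extended standardization to Tsallis entropies (Romano et al., 2016) and replaced it by a $p$-value (Klede et al., 2023). Its treatment of selection bias also concerns random candidates.

Since $2N\cdot\mathrm{MI}$ is the $G$-statistic, our question is one about the power of the permutation $G$-test, which Berrett & Samworth (2021) describe as poorly understood. The closest precedents for Theorem 1 concern goodness of fit. Cohen & Sackrowitz (1975) proved unbiasedness for equal cell probabilities, and Haberman (1988) showed that Pearson's test can be badly biased when expected counts are small and unequal. Cai et al. (2023) showed that an uncorrected quadratic statistic loses power in sparse tables. They gave an optimal corrected test under regularity conditions, and noted that the likelihood ratio test has no such guarantee. We know of no earlier matching bounds for the $G$-statistic with both dimensions growing.

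The optimal rate for testing independence in total variation from i.i.d. pairs is due to Diakonikolas & Kane (2016), and we do not claim that rate as new. Their test, and the permutation version of Kim et al. (2022), spend part of the sample on reweighting the categories. Our measure is a deterministic function of the table with exact null moments. It combines removal of the linear part of Pearson's statistic (Zelterman, 1987) with division by observed column totals (Chan et al., 2014). Our counterexamples use the device of hiding a signal behind heavier categories (Batu et al., 2000), and Theorem 4 adapts the construction of Paninski (2008).

### 2.2. Notation and Model

The reference $\mathbf A$ is fixed and has cluster sizes $a_1,\dots,a_r$, with **$r\ge2$ and all $a_i\ge2$ throughout**. Put

$$n=\frac Nr,\qquad \eta^2=\frac1r\sum_i\Big(\frac{a_i}{n}-1\Big)^2,\qquad m=\min\{N,rc\}.$$

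The sizes are *comparable* if $n/\kappa\le a_i\le\kappa n$ for a fixed $\kappa\ge1$.

A candidate is specified by an $r\times c$ stochastic matrix $Q$. Each record of cluster $i$ independently receives label $j$ with probability $Q_{ij}$. This gives a clustering $\mathbf B$, with cell counts $n_{ij}$ and column totals $b=(b_j)$. Define

$$q_j=\frac1N\sum_ia_iQ_{ij},\qquad \mu_{ij}=a_iQ_{ij},\qquad\lambda_{ij}=a_iq_j,\qquad d(Q)=\frac1{2N}\sum_{i,j}|\mu_{ij}-\lambda_{ij}|.$$

Thus $d(Q)$ is the total variation distance from independence. The candidate is *informative* if $d(Q)>0$ and *random* otherwise.

The *shuffle* $\mathbf B'$ is obtained by permuting the labels of $\mathbf B$ uniformly among the records, and primes refer to its table. The symbols $E_0$ and $\mathrm{Var}_0$ denote moments over the shuffle given $b$. A standardized score is 0 when its variance is 0.

A random candidate has a standardized score with mean 0 and variance at most 1. By Chebyshev's inequality, a candidate whose score tends to $+\infty$ in probability therefore beats any fixed number of random candidates with probability tending to one. If its score tends to $-\infty$, it is ranked last. The *resolution* of a measure is the order of $d(Q)$ above which the score tends to $+\infty$ for every $Q$.

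Logarithms are natural. Let $\varphi(k)=k\log k$ and $S=\sum_{i,j}\varphi(n_{ij})$. Since $N\cdot\mathrm{MI}-S$ depends only on the margins,

$$\mathrm{SMI}=W/\sigma,\qquad W=S-E[S'\mid b],\qquad\sigma^2=\mathrm{Var}(S'\mid b).$$

We write $\lesssim$ and $\asymp$ for bounds up to constants. These depend only on $\kappa$, and are absolute where comparability is not assumed. We use three standard inequalities.

- **Hoeffding (1956).** If $X$ is a sum of $N$ independent Bernoulli variables with mean $Nq$, and $f$ is convex, then $Ef(X)\le Ef(\mathrm{Bin}(N,q))$.
- **Efron–Stein** (Boucheron et al., 2013, Section 3.1). If $F$ is a function of independent variables and $F_s$ does not depend on the $s$-th, then $\mathrm{Var}\,F\le\sum_sE(F-F_s)^2$.
- **Spectral gap of random transpositions** (Diaconis & Shahshahani, 1981). For a uniform permutation $\pi$ of $N$ records, $\mathrm{Var}\,F(\pi)\le\frac1{2N}\sum_{s<t}E\big(F(\pi)-F(\pi\circ(s\,t))\big)^2$.

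## 3. Standardized Mutual Information of an Informative Clustering

Section 3.1 splits $E[W]$ into a nonnegative signal and a linear term of either sign. Section 3.2 bounds the linear term and the variance. Section 3.3 derives the resolution.

### 3.1. Expected Value

Let $\nabla$ be the forward difference. We have $\nabla^2\varphi(k)=E[1/(k+1+V)]$ with $V$ triangular on $[-1,1]$. Convexity, and direct evaluation at $k=0$, give

$$\frac1{k+1}\le\nabla^2\varphi(k)\le\frac1{k+1}+\frac1{(k+1)(k+2)}.$$

For $X\sim\mathrm{Bin}(a-1,x)$, put $g_a(x)=E\nabla\varphi(X)$ and $\beta_a(x)=E\nabla^2\varphi(X)$. The binomial inverse moments are

$$E\frac1{X+1}=\frac{1-(1-x)^a}{ax},\qquad E\frac1{(X+1)(X+2)}\le\frac1{a(a+1)x^2}.$$

Hence $ax\beta_a(x)=1-(1-x)^a+\zeta$ with $0\le\zeta\le\min\{ax,1/(ax)\}$. Using $(1-x)^a\le1/(1+ax)$, we obtain

$$g_{a+1}-g_a=x\beta_a,\qquad \frac1{1+ax}\le\beta_a\le2\min\Big\{1,\frac1{ax}\Big\},\qquad|ax\beta_a-1|\le\frac2{1+ax}.\tag{1}$$

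Next let

$$K(\mu,\lambda)=\int_\lambda^\mu\frac{\mu-t}{1+t}\,dt=(1+\mu)\log\frac{1+\mu}{1+\lambda}-\mu+\lambda.$$

The two expressions give, respectively, the two bounds

$$\frac{(\mu-\lambda)^2}{2(1+\max\{\mu,\lambda\})}\le K(\mu,\lambda)\le\frac{(\mu-\lambda)^2}{1+\lambda}.\tag{2}$$

The signal and the linear term are

$$J=\sum_{i,j}K(\mu_{ij},\lambda_{ij}),\qquad L=\sum_{i,j}g_{a_i}(q_j)(\mu_{ij}-\lambda_{ij}).$$

**Lemma 1.** *For every $Q$, we have $L+J/2\le E[W]\le L+7J$.*

*Proof.* Let $\psi_a(x)=E\varphi(\mathrm{Bin}(a,x))$ and $S_0=\sum_{i,j}\psi_{a_i}(q_j)$. Then $\psi_a'=ag_a$ and $\psi_a''=a(a-1)\beta_{a-1}$. By (1), $\psi_a''(x)$ lies between $\frac12$ and $4$ times $a^2/(1+ax)$. Since $E[S]=\sum_{i,j}\psi_{a_i}(Q_{ij})$, Taylor's formula gives

$$L+J/2\le E[S]-S_0\le L+4J.$$

It remains to show that $0\le S_0-E[S']\le3J$. Order the records at random. Let $Z_i(k)$ count the records of cluster $i$ among the first $k$, and put $f(k)=\sum_iE\varphi(Z_i(k))$. Then

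$$E[S']=\sum_jEf(b_j),\qquad S_0=\sum_jEf(\mathrm{Bin}(N,q_j)).$$

If $I_i$ indicates that records $k+1$ and $k+2$ both lie in cluster $i$, exchangeability gives

$$\nabla^2f(k)=\sum_iE\big[I_i\nabla^2\varphi(Z_i(k))\big]\in[0,2].$$

Both $f(k)$ and $k^2-f(k)$ are therefore convex. Hoeffding's inequality yields

$$0\le S_0-E[S']\le\sum_j\big(Nq_j(1-q_j)-\mathrm{Var}\,b_j\big)=\sum_{i,j}\frac{(\mu_{ij}-\lambda_{ij})^2}{a_i}\le3J.$$

The last step uses (2), together with $\mu_{ij},\lambda_{ij}\le a_i$ and $a_i\ge2$. □

**Theorem 1.** *If all reference clusters have the same size, then $E[\mathrm{MI}-E_0[\mathrm{MI}]]>0$ for every informative candidate. Otherwise this expectation is negative for some informative candidate with two labels.*

*Proof.* The array $\mu_{ij}-\lambda_{ij}$ has zero row and column sums. With equal sizes, $g_{a_i}(q_j)$ does not depend on $i$. Thus $L=0$ and $E[W]\ge J/2>0$.

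Now suppose $a_1<a_2$. Take $q=(x,1-x)$. Let $\mu-\lambda$ have first row $(t,-t)$, second row $(-t,t)$, and zeros elsewhere. Then

$$L/t=g_{a_1}(x)-g_{a_1}(1-x)-g_{a_2}(x)+g_{a_2}(1-x).$$

As $x\to1$, this tends to $\nabla\varphi(a_1-1)-\nabla\varphi(a_2-1)<0$. Fix $x<1$ for which it is negative. Since $J=O(t^2)$, Lemma 1 gives $E[W]<0$ for small $t>0$. □

### 3.2. Size Imbalance and Variance

**Lemma 2.** *For comparable sizes, $|L|\le J/4+Cm\eta^2$, where $C$ depends only on $\kappa$.*

*Proof.* Let $a_0$ be a cluster size closest to $n$, so that $\sum_i(a_i-a_0)^2\le2rn^2\eta^2$. For any numbers $\rho_i$,

$$L=\sum_{i,j}h_{ij}(\mu_{ij}-\lambda_{ij}),\qquad h_{ij}=g_{a_i}(q_j)-g_{a_0}(q_j)-\rho_i.$$

Summing the increments in (1) gives $|h_{ij}|\lesssim w_j|a_i-a_0|/n$ with either of two choices:

- If $n\le c$, take $\rho_i=0$ and $w_j=nq_j/(1+nq_j)$.
- If $n>c$, take $\rho_i=\sum_{t=1}^{a_i-1}1/t-\sum_{t=1}^{a_0-1}1/t$ and $w_j=1/(1+nq_j)$.

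In both cases $|h_{ij}|\lesssim1$ and $\sum_j(1+nq_j)w_j^2\le\min\{n,c\}$.

Maximizing over $\mu$ shows that $t(\mu-\lambda)-K(\mu,\lambda)\le(1+\lambda)(e^t-1-t)$ for all real $t$. With $t=\pm4h_{ij}$, we obtain

$$|L|-J/4\lesssim\sum_{i,j}(1+\lambda_{ij})h_{ij}^2\lesssim r\eta^2\min\{n,c\}=m\eta^2.\qquad\square$$

**Lemma 3.** *For comparable sizes,*

$$E[\sigma^2]\lesssim m,\qquad \mathrm{Var}\,W+\mathrm{Var}(S-S')\lesssim m+J\log r.$$

*Proof.* Put $\alpha_i=a_i/n\asymp1$ and $\nu_{ij}=\lambda_{ij}+\alpha_i=a_i(q_j+1/n)$. Define

$$D=\sum_{i,j}\big[\varphi(n_{ij})-(1+\log\nu_{ij})n_{ij}\big].$$

As $\log\nu_{ij}$ is a row term plus a column term, $D-S$ depends only on the margins. Hence

$$S-S'=D-D',\qquad W=D-E[D'\mid b],\qquad\sigma^2=\mathrm{Var}(D'\mid b).$$

It suffices to prove $\mathrm{Var}\,D\lesssim m+J\log r$ and $\mathrm{Var}\,D'\lesssim m$.

Deleting record $s$ from a cell $(i,j)$ with count $k$ lowers $D$ by $\gamma_s=\nabla\varphi(k-1)-1-\log\nu_{ij}$. This differs from $\log(k/\nu_{ij})$ by at most $1/k$. Therefore

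$$\Gamma:=E\sum_s\gamma_s^2\le2\sum_{i,j}\Big(E\Big[n_{ij}\log^2\frac{n_{ij}}{\nu_{ij}}\Big]+P(n_{ij}\ge1)\Big).\tag{3}$$

The same bound holds for the corresponding quantity $\Gamma'$ of the shuffle. Efron–Stein gives $\mathrm{Var}\,D\le\Gamma$.

The shuffle depends on the labels and on an independent permutation $\pi$, so

$$\mathrm{Var}\,D'\le E\,\mathrm{Var}(D'\mid\pi)+E\,\mathrm{Var}(D'\mid\text{labels}).$$

The first term is at most $\Gamma'$, by Efron–Stein. A transposition of $s$ and $t$ either leaves the table unchanged or affects four distinct cells. In the latter case it changes $D'$ by the difference between the values of $\gamma'_s+\gamma'_t$ before and after the swap. Its mean squared effect is thus at most $8E[\gamma_s'^2+\gamma_t'^2]$. The spectral gap bounds the second term by $4\Gamma'$.

To estimate (3), let $X$ be a count with mean $\mu$ and variance at most $\mu$, and let $\alpha\asymp1$. We claim that

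$$E\Big[X\log^2\frac X{\mu+\alpha}\Big]\lesssim\min\{1,\mu\}.\tag{4}$$

The inequality $u\log^2u\le(u-1)^2$ bounds the left side by $(\mu+\alpha^2)/(\mu+\alpha)\lesssim1$. If $\mu\le1$, the expression inside the expectation is $\lesssim X^2$, and $EX^2\le2\mu$. This proves (4).

The count $n'_{ij}$ has mean $\lambda_{ij}$, and

$$E[n'_{ij}(n'_{ij}-1)]=\frac{a_i(a_i-1)}{N(N-1)}E[b_j(b_j-1)]\le\lambda_{ij}^2.$$

So (4) applies to it, and $\Gamma'\lesssim\sum_{i,j}\min\{1,\lambda_{ij}\}\le m$.

For the binomial count $n_{ij}$, (4) leaves an additional term $\mu_{ij}\log^2u$, where $u=(\mu_{ij}+\alpha_i)/\nu_{ij}\le N/a_i\le\kappa r$. On this range $u\log^2u\lesssim(u\log u-u+1)\log r$. Also,

$$\nu_{ij}(u\log u-u+1)=\int_{\lambda_{ij}}^{\mu_{ij}}\frac{\mu_{ij}-t}{\alpha_i+t}\,dt\lesssim K(\mu_{ij},\lambda_{ij}).$$

Since $\mu_{ij}\le\nu_{ij}u$, summing over the cells gives $\Gamma\lesssim m+J\log r$. □

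### 3.3. Resolution

**Theorem 2.** *Consider a sequence of references with comparable sizes, with $c\ge4$ and $m\to\infty$. Put*

$$\varepsilon_*^2=\frac{rc}N\Big(\eta^2+\frac1{\sqrt m}\Big)\asymp\frac{\eta^2rc}{N}+\frac{rc}{N^{3/2}}+\frac{\sqrt{rc}}N.$$

*There is an $\varepsilon_0>0$, depending only on $\kappa$, such that the following hold.*

*(a) If $d(Q)/\varepsilon_*\to\infty$, then $\mathrm{SMI}\to+\infty$ in probability.*

*(b) If $\eta^2\sqrt m$ is bounded, there are candidates with $d(Q)\ge\varepsilon_0\min\{1,\varepsilon_*\}$ whose SMI is bounded in probability.*

*(c) If $\eta^2\sqrt m\to\infty$, there are candidates with $d(Q)\ge\varepsilon_0\min\{1,\varepsilon_*\}$ for which $\mathrm{SMI}\to-\infty$ in probability and*

$$P\big(\mathrm{MI}(\mathbf A,\mathbf B)<\mathrm{MI}(\mathbf A,\mathbf B')\big)\to1.$$

Every sequence has a subsequence covered by (b) or (c), so the order in (a) cannot be improved.

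*Proof.* We use throughout that $\log r\le\sqrt m$, and that $W\neq0$ implies $\sigma>0$.

**Part (a).** By (2) and Cauchy–Schwarz,

$$J\ge\frac{(2Nd(Q))^2}{2(rc+2N)}\gtrsim\frac{mN}{rc}\,d(Q)^2.$$

Thus $J/(m\eta^2+\sqrt m)\to\infty$. Lemmas 1 and 2 give $E[W]\ge J/5$ eventually. Lemma 3 gives $\mathrm{Var}\,W=o(J^2)$ and $\sigma=O_P(\sqrt m)$. Hence $W/\sigma\to\infty$.

**Construction for (b) and (c).** Put

$$k=\lfloor\min\{n,c/4\}\rfloor,\qquad\ell=\lfloor c/4\rfloor,\qquad x=\frac1{18\kappa n},\qquad y=\frac{1-9kx}{2\ell}.$$

Then $rk\asymp m$ and $1/(4\ell)\le y\le1/(2\ell)$. We need two vectors with entries in $[-1,1]$ and with $\sum_ia_iz_i=\sum_ia_iu_i=0$.

- Let $z_i=(a_i-\bar a)/(\kappa n)$, where $\bar a=\sum_ia_i^2/N$. Comparability gives $\sum_ia_iz_i^2\asymp N\eta^2$.
- Let $p$ be the fraction of records in the first $\lfloor r/2\rfloor$ clusters. Set $u_i=1-p$ on these clusters and $u_i=-p$ on the others. Then $\sum_ia_i|u_i|=2Np(1-p)\gtrsim N$.

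For $\delta,\theta_0\in[0,1]$, let $\theta=\theta_0\min\{1,\varepsilon_*\}$. Define $Q$ as follows, giving any remaining labels probability zero.

| Number of labels | $k$ | $k$ | $\ell$ | $\ell$ |
|---|---|---|---|---|
| $Q_{ij}$ | $x(1+\delta z_i)$ | $x(8-\delta z_i)$ | $y(1+\theta u_i)$ | $y(1-\theta u_i)$ |
| $q_j$ | $x$ | $8x$ | $y$ | $y$ |

The last two groups ensure that $d(Q)\gtrsim\theta$. By (2),

$$J\lesssim\delta^2m\eta^2+\theta^2\frac{mN}{rc}\le\delta^2m\eta^2+\theta_0^2(m\eta^2+\sqrt m).\tag{5}$$

The contributions of the last two groups to $L$ cancel. Thus

$$L=-kx\delta\sum_ia_iz_ie(a_i),\qquad e(a)=g_a(8x)-g_a(x).$$

For $a\le\kappa n$, (1) gives $e(a+1)-e(a)\ge8x/(1+8ax)-2x\ge2x$. Consequently,

$$\sum_ia_iz_ie(a_i)=\frac1{2N}\sum_{i,i'}a_ia_{i'}(z_i-z_{i'})\big(e(a_i)-e(a_{i'})\big)\ge\frac19\sum_ia_iz_i^2.$$

We conclude that

$$-L\gtrsim\delta m\eta^2.\tag{6}$$

**Part (c).** Eventually $\sqrt m\le m\eta^2$. Choose $\delta>0$ small, and then $\theta_0>0$ small, both depending only on $\kappa$. Lemma 1, (5) and (6) give

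$$-E[W]=-E[S-S']\gtrsim m\eta^2.$$

By Lemma 3, the standard deviations of $W$ and $S-S'$ are $o(m\eta^2)$, and $\sigma=O_P(\sqrt m)=o_P(m\eta^2)$. Both conclusions follow from Chebyshev's inequality.

**Part (b).** Take $\delta=0$ and the same $\theta_0$. Now $L=0$ and $J=O(\sqrt m)$, so Lemmas 1 and 3 give $W=O_P(\sqrt m)$. We must show that $\sigma^2\gtrsim m$ with probability tending to one.

Pair the rows, leaving one out if $r$ is odd. Pair each label of the first group with one of the second. This gives $\lfloor r/2\rfloor k\asymp m$ disjoint $2\times2$ blocks in the shuffled table. Condition on $b$, on all entries outside the blocks, and on the margins of each block. Given $b$, a table has probability proportional to $1/\prod n'_{ij}!$, so the blocks become independent.

A block with row sums $(2,1)$ and column sums $(2,1)$ equals

$$\begin{pmatrix}2&0\\0&1\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&1\\1&0\end{pmatrix},$$

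with probabilities $1/3$ and $2/3$. It contributes $\frac29(2\log2)^2$ to the conditional variance of $S'$. If $Z$ counts the blocks with these margins, the law of total variance gives $\sigma^2\gtrsim E[Z\mid b]$.

Since $\delta=0$, the probabilities of the first $2k$ labels do not depend on the row. These columns therefore have the same law before and after shuffling, and we may study $Z$ under independent labels. A block in rows of sizes $a,a'$ equals the first matrix above with probability

$$\binom a2x^2\cdot8a'x\cdot(1-9x)^{a+a'-3}\gtrsim1.$$

Hence $EZ\gtrsim m$. Deleting a record changes $Z$ by at most 1, and only if it has one of these $2k$ labels. Efron–Stein gives

$$\mathrm{Var}\,E[Z\mid b]\le\mathrm{Var}\,Z\le9kxN\lesssim m.$$

As $m\to\infty$, Chebyshev's inequality completes the proof. □

The failure in (c) is not specific to standardization. The clusterings $\mathbf B$ and $\mathbf B'$ have the same cluster sizes. Any measure that increases with MI for fixed margins therefore prefers the shuffle. This includes the normalized and adjusted mutual information and the permutation $p$-value adjustment of MI.

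## 4. A Measure with Optimal Resolution

Theorem 2 shows that a remedy must use more of the table than its MI and its margins. We define such a measure, bound its resolution, and show that the bound is optimal.

### 4.1. Standardized Leave-One-Out Chi-Square

Up to an affine map, Pearson's statistic is $\sum n_{ij}^2/(a_ib_j)$. We exclude each record from its own counts and define

$$\mathrm{LC}=\sum_i\sum_{j:\,b_j\ge2}\frac{n_{ij}(n_{ij}-1)}{(a_i-1)(b_j-1)},\qquad\mathrm{SLC}=\frac{\mathrm{LC}-E_0[\mathrm{LC}]}{\sqrt{\mathrm{Var}_0(\mathrm{LC})}}.$$

Let $M$ be the number of records in non-singleton clusters of $\mathbf B$. Then

$$E_0[\mathrm{LC}]=\frac M{N-1},\qquad\mathrm{Var}_0(\mathrm{LC})=\frac{2v_Av_B}{N(N-3)}\le\frac{32rc}{N^2},\tag{7}$$

where

$$v_A=\sum_i\frac{a_i}{a_i-1}-\frac N{N-1},\qquad v_B=\sum_{j:\,b_j\ge2}\frac{b_j}{b_j-1}-\frac{2M}{N-2}+\frac{M^2}{(N-1)(N-2)}.$$

Given the margins, both moments take $O(r+c)$ operations.

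To verify (7), define symmetric matrices with zero diagonal, indexed by records. Let $A_{st}=1/(a_i-1)$ if $s\ne t$ both lie in reference cluster $i$, and $A_{st}=0$ otherwise. Define $B_{st}$ in the same way from $\mathbf B$. Put $U_{st}=A_{st}-1/(N-1)$ for $s\ne t$. Then $U$ has zero row sums, and

$$T:=\mathrm{LC}-\frac M{N-1}=\sum_{s,t}U_{st}B_{st}.$$

In this case Mantel's (1967) permutation formulas give mean zero and variance

$$\frac{2\sum U_{st}^2}{N(N-3)}\bigg(\sum_{s,t}B_{st}^2-\frac{2\sum_s(\sum_tB_{st})^2}{N-2}+\frac{(\sum_{s,t}B_{st})^2}{(N-1)(N-2)}\bigg).$$

Substitution yields (7), with $v_A\le2r$ and $v_B\le2c$.

### 4.2. Resolution

**Theorem 3.** *For every reference without singleton clusters and every $Q$,*

$$E\big[\mathrm{LC}-E_0[\mathrm{LC}]\big]\ge\frac{N\,d(Q)^2}{2(N+c)}.$$

*Along any sequence with $c\le N$ and $d(Q)^2N/\sqrt{rc}\to\infty$, we have $\mathrm{SLC}\to+\infty$ in probability. The sizes need not be comparable.*

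*Proof.* A few cells can give $T$ a heavy upper tail, so we work with a truncated statistic $\tilde T\le T$.

Fix a label $j$ and suppress it from the notation. Let $Y_s$ indicate that record $s$ has this label. Write $Q_s=EY_s$, $q=\sum_sQ_s/N$ and $b=\sum_sY_s$. Let $H=\{s:Q_s>4q\}$, which is a union of reference clusters. Put $\omega_s=4q/Q_s$ on $H$ and $\omega_s=1$ elsewhere, so that $\omega_sQ_s\le4q$.

The matrix with zero diagonal and off-diagonal entries $\tilde U_{st}=\omega_sA_{st}-1/(N-1)$ is symmetric and entrywise at most $U$. Define

$$\tilde T=\sum_{j:\,b\ge2}\frac{Y^\top\tilde UY}{b-1}\le T.$$

We measure the signal by

$$\Phi=\sum_{s\notin H}(Q_s-q)^2+q\sum_{s\in H}Q_s,\qquad\Psi=\sum_j\frac{\Phi_j}{1+Nq_j}.$$

Let $d_j=\sum_s|Q_s-q|/N$. Since $Nd_j=2\sum_{Q_s<q}(q-Q_s)$, we have $Nd_j^2\le4\Phi_j$. As $\sum_jd_j=2d(Q)$, Cauchy–Schwarz gives

$$\Psi\ge\frac{N\,d(Q)^2}{N+c}.\tag{8}$$

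**Mean.** For $0<x\le1$, put

$$G(x)=Ex^b=\prod_s(1-Q_s+xQ_s),\qquad R_s=\frac{Q_s}{1-Q_s+xQ_s}.$$

For $s\ne t$ we have $E[x^{b-2}Y_sY_t]=G(x)R_sR_t$. The label therefore contributes $\int_0^1G(x)R^\top\tilde UR\,dx$ to $E\tilde T$. Since $R$ is constant on reference clusters,

$$R^\top\tilde UR=\sum_s\omega_sR_s^2-\frac{(\sum R_s)^2-\sum R_s^2}{N-1}\ge\sum_s\omega_sR_s^2-\frac{(\sum R_s)^2}N.$$

Write $Nu=\sum_{s\notin H}R_s$, $Nv=\sum_{s\in H}R_s$ and $P=\sum_{s\in H}\omega_sR_s^2$. The right side equals

$$\Big(\sum_{s\notin H}R_s^2-Nu^2\Big)+P-2Nuv-Nv^2.$$

We bound these terms in turn.

- The ratio $R_s/Q_s$ increases with $Q_s$. Hence $u\le qR_s/Q_s=\omega_sR_s/4$ for $s\in H$, and $2Nuv\le P/2$.
- Since $\sum_{s\in H}1/\omega_s\le N/4$, Cauchy–Schwarz gives $Nv^2\le P/4$.
- Since $R_s\ge Q_s$, we have $P/4\ge q\sum_{s\in H}Q_s$.
- Since $|R_s-R_t|\ge|Q_s-Q_t|$, the bracket is at least $\sum_{s\notin H}(Q_s-q')^2$, where $q'$ is the average of $Q_s$ outside $H$.

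Finally, $0\le q-q'\le q$ and $(N-|H|)(q-q')\le\sum_{s\in H}Q_s$. Replacing $q'$ by $q$ thus adds at most $q\sum_{s\in H}Q_s$ to the last sum of squares. Altogether, $R^\top\tilde UR\ge\Phi/2$.

Because $\int_0^1G=E[1/(b+1)]\ge1/(1+Nq)$, we obtain $ET\ge E\tilde T\ge\Psi/2$. With (8), this proves the first assertion.

**Variance.** Delete a record $s$ that has the given label, keeping $\tilde U$ fixed. If $b\ge3$, then $\tilde T$ decreases by

$$\frac1{b-2}\Big(2(\tilde UY)_s-\frac{Y^\top\tilde UY}{b-1}\Big).$$

The decrease is $2(\tilde UY)_s$ if $b=2$, and zero if $b=1$. Cauchy–Schwarz gives $(Y^\top\tilde UY)^2\le b\sum_sY_s(\tilde UY)_s^2$. Also, $b^{-2}\le16\int_{1/2}^1x^b(1-x)\,dx$ for $b\ge1$. By Efron–Stein,

$$\mathrm{Var}\,\tilde T\lesssim\sum_j\int_{1/2}^1(1-x)\,E\Big[x^b\sum_sY_s(\tilde UY)_s^2\Big]dx.$$

Under the law tilted by $x^b/G(x)$, the $Y_s$ are independent with means $xR_s\le Q_s$. As $\tilde U_{ss}=0$, the expectation is at most

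$$G(x)\Big(\sum_{s,t}\tilde U_{st}^2Q_sQ_t+\sum_sQ_s(\tilde UR)_s^2\Big).$$

The first sum is $\lesssim rq^2$, because $\omega_sQ_s\le4q$. For the second, $x\ge1/2$ implies $R_s\le2Q_s$ and $|R_s-R_t|\le4|Q_s-Q_t|$. There are two cases.

- For $s\in H$, we have $|(\tilde UR)_s|\lesssim q$.
- For $s\notin H$, we have $Q_s\le4q$ and $|(\tilde UR)_s|=|\sum_t(R_s-R_t)|/(N-1)\lesssim|Q_s-q|+d_j$.

The second sum is therefore $\lesssim q\Phi$. Using $G(x)\le e^{-Nq(1-x)}$, we conclude that

$$\mathrm{Var}\,\tilde T\lesssim\sum_j\frac{rq_j^2+q_j\Phi_j}{(1+Nq_j)^2}\le\frac{rc}{N^2}+\frac\Psi N.$$

Under the hypotheses of the second assertion, (8) gives $\Psi N/\sqrt{rc}\to\infty$. Hence $\mathrm{Var}\,\tilde T=o(\Psi^2)$, and $T\ge\Psi/4$ with probability tending to one. The result follows from (7). □

### 4.3. Optimality

**Theorem 4.** *Suppose the sizes are comparable and $c\ge2$. Take any measure that, for all margins, has mean 0 and variance at most 1 under shuffling. There is a candidate with*

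$$d(Q)^2\ge\frac1{9\kappa^2}\min\Big\{1,\frac{\sqrt{rc}}N\Big\}$$

*whose score is at most $C$ with probability at least $1/2$. Here $C$ depends only on $\kappa$.*

*Proof.* Let $\ell=\lfloor c/2\rfloor$ and $\theta^2=\min\{1,\sqrt{rc}/N\}$. Pair the rows and draw an independent uniform $\xi\in\{\pm1\}^\ell$ for each pair. In the first row of the pair, give labels $2j-1$ and $2j$ the probabilities $(1+\theta\xi_j)/(2\ell)$ and $(1-\theta\xi_j)/(2\ell)$. In the second row, use $-\xi$. An unpaired row is uniform on the $2\ell$ labels.

Paired rows are at $\ell_1$ distance $2\theta$. The triangle inequality gives $d(Q)\ge\theta/(3\kappa)$ for every choice of signs.

Let $\Lambda$ be the likelihood ratio of this mixture to independent uniform labels. With $\xi'$ an independent copy of $\xi$, its second moment under uniform labels is

$$\prod_{\text{pairs }(i,i')}E\Big(1+\frac{\theta^2\langle\xi,\xi'\rangle}\ell\Big)^{a_i+a_{i'}}\le\prod_{\text{pairs}}\exp\frac{(a_i+a_{i'})^2\theta^4}{2\ell}\lesssim1.$$

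Under uniform labels the score exceeds $t$ with probability at most $t^{-2}$. By Cauchy–Schwarz, the corresponding probability under the mixture is $\lesssim1/t$. For a large constant $t$, it is at most $1/2$ for some choice of signs. □

## 5. Discussion and Conclusion

Standardization controls the scores of random clusterings, but it does not guarantee that informative ones score higher. Table 2 restates our results as the number of records needed to detect every candidate at a small distance $\varepsilon$ from independence.

| Measure | Order of $N$ | Case $r=c=k$, with $\varepsilon$ fixed |
|---|---|---|
| SMI, fixed $\eta>0$ | $rc/\varepsilon^2$ | $k^2$ |
| SMI, equal sizes | $(rc)^{2/3}/\varepsilon^{4/3}+\sqrt{rc}/\varepsilon^2$ | $k^{4/3}$ |
| SLC (optimal) | $\sqrt{rc}/\varepsilon^2$ | $k$ |

*Table 2. Worst-case orders for comparable sizes, no singleton reference clusters, $4\le c\le N$ and $m\to\infty$.*

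With a fixed imbalance, SMI needs the same order of records as estimating the whole table. The ratio of $\varepsilon_*^2$ to the optimal $\sqrt{rc}/N$ is $\eta^2\sqrt{rc}+\sqrt{rc/m}$. It stays bounded exactly when $rc=O(N)$ and $\eta^2=O((rc)^{-1/2})$.

The failure occurs in the range for which SMI was recommended. Let $r=c$ be even and tend to infinity, with half of the reference clusters of size $2c$ and half of size $4c$. Then $N/(rc)=3$ and $\eta=1/3$. By Theorems 2 and 3, some candidate stays a constant distance from independence while, with probability tending to one, SMI ranks it below any fixed number of random candidates and SLC ranks it above them.

These are worst-case statements for independently assigned labels, and we have not optimized the constants. They do not imply that SLC is better for every candidate. The resolution of SMI for references whose cluster sizes span many scales remains open.
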